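\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\mL}{\mathcal{L}_{\alpha,n}}
\newcommand{\RR}{\mathbb{R}}

\title{A short proof of estimation consistency for high-dimensional
robust approximated $M$-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skewed and heteroscedastic errors bias a robust regression estimator away from
the conditional mean. Luo and Gao showed that penalized robust approximated
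quadratic $M$-estimators (PRAM) are nevertheless locally consistent in high
dimensions, even when the loss and the penalty are non-convex and the errors have
only a moment of order $k>1$. We derive their theorem from two scalar
inequalities. The first controls the bias and the fluctuation of the gradient
together, for all $k>1$ and the whole range of the robustification parameter. The
second, summed over coordinates, gives the $L_1$ and $L_2$ error bounds together.
The proof is self-contained and uses no population minimizer, Bernstein
inequality or cone condition. It also needs less from the covariates.
\end{abstract}

\section{Introduction}

High-dimensional data often have errors that are heavy-tailed, asymmetric and
dependent on the covariates. A loss with bounded derivative protects against the
heavy tails, but under asymmetry it no longer targets the mean. \citet{FLW}
resolved this conflict for the Huber loss by letting its parameter grow with the
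sample size. \citet{LG} extended the method to the PRAM class, which includes
re-descending losses, folded concave penalties and weights on the covariates.
Their main result, Theorem~2 of their paper, states that an $s$-sparse
coefficient vector is locally estimated with $L_2$ error of order
$\sqrt{s}\,(\log p/n)^{\zeta}$, for $0<\zeta\le\min\{(k-1)/k,1/2\}$.

Their proof has three stages. It first bounds the distance from the true vector
to a local minimizer of the population loss. It then converts this into a bound
on the expected gradient, estimates moments of all orders, and applies
Bernstein's inequality, separating the cases $k<2$ and $k\ge2$. Finally it
invokes Theorem~1 of \citet{Loh}. That theorem rests on the analysis of
\citet{LW}, who obtain a cone condition by comparing the penalty on the $s$
largest coordinates of the error with the penalty on the others.

In this paper we replace the first two stages by the pointwise inequality
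\eqref{eq:key1}. After one rescaling of the score, the bias and all the nonlinear
coefficients of an exponential series obey the same bound, so a single
expectation suffices. We replace the third stage by the coordinatewise inequality
\eqref{eq:key2}. Off the support, the penalty contributes a non-negative term to
the first-order condition. We may therefore discard a quarter of that term
\emph{before} paying for its concavity, and this gives the curvature condition
$\gamma>3\mu/4$ of the theorem directly. Here $\gamma$ is the curvature of the
loss and $\mu$ is the concavity of the penalty.

\paragraph{Related Works:}
Bounding the exponential of a robust score pointwise is the idea of
\citet{Catoni}; \citet{CJLX} use it for moments below two. Inequality
\eqref{eq:key1} is a version for a general PRAM score multiplied by an unbounded
covariate. For the Huber loss, \citet{SZF} and \citet{PSZ} already bound the bias
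of the gradient directly at the true vector. Their high-dimensional arguments
then treat the centered gradient by a separate concentration inequality.

The shortest proof we know of the deterministic stage is that of
\citet[Theorem~3]{Takbiri}. It compares penalty values, derives a cone condition
and requires $\gamma>\mu$, so it does not cover the range needed here. Like
\citet{WLZ} and \citet{FZ}, we work with derivatives of the penalty. Keeping the
$L_1$ error on the left of the basic inequality is a familiar device for the
Lasso \citep[Chapter~6]{BvdG}. The localization that gives existence is taken
from \citet{Loh}.

Section~2 recalls the estimator. Section~3 states the theorem and compares it
with the statement of \citet{LG}, whose conditions on the tuning parameter need
two corrections. Section~4 is a short discussion, and the Appendix contains the
proofs.

\paragraph{Notation:}
Vectors are in bold type, and $\|\cdot\|_q$ is the $L_q$ norm. Throughout,
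$p\ge2$ and
\[
\delta=\frac{\log p}{n}.
\]

\section{The PRAM method}

\subsection{Model settings}

We observe $y_i=\bx_i^T\bb^*+\epsilon_i$ for $i=1,\dots,n$. The pairs
$(\bx_i,\epsilon_i)\in\RR^p\times\RR$ are independent, and
$E(\epsilon_i\mid\bx_i)=0$. The support $S$ of $\bb^*$ has size $s\ge1$.

\subsection{Penalty functions}

The penalty is $\rho_\lambda(\bb)=\sum_j\rho_\lambda(\beta_j)$, where the scalar
function is $\mu$-amenable in the following sense \citep{Loh}. The Lasso, SCAD
and MCP penalties are examples.

\begin{assumption}[Penalty]\label{as:pen}
The function $\rho_\lambda$ is even and $\rho_\lambda(0)=0$. On $(0,\infty)$ it
is differentiable and non-decreasing, $\rho_\lambda(t)/t$ is non-increasing, and
$\rho_\lambda'(0+)=\lambda$. For some $\mu\ge0$, the function
$\rho_\lambda(t)+\mu t^2/2$ is convex on $\RR$.
\end{assumption}

Such a function is continuous, so $\rho_\lambda(t)/t\to\lambda$ as $t\downarrow0$
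by the mean value theorem. Monotonicity of this ratio gives
$\rho_\lambda'(t)\le\rho_\lambda(t)/t\le\lambda$, and convexity gives
$\rho_\lambda'(t)+\mu t\ge\lambda$. Thus
\begin{equation}\label{eq:slope}
\max\{0,\lambda-\mu t\}\le\rho_\lambda'(t)\le\lambda\qquad(t>0).
\end{equation}

\subsection{PRAM estimators}

Take a loss $\ell_\alpha$ with robustification parameter $\alpha>0$, positive
weight functions $w$ and $v$, and a radius $R\ge\|\bb^*\|_1$. The PRAM program is
\begin{equation}\label{eq:pram}
\min_{\|\bb\|_1\le R}\{\mL(\bb)+\rho_\lambda(\bb)\},\qquad
\mL(\bb)=\frac1n\sum_{i=1}^n\frac{w(\bx_i)}{v(\bx_i)}\,
\ell_\alpha\big((y_i-\bx_i^T\bb)v(\bx_i)\big).
\end{equation}
A subgradient of the penalty at $\hb$ is a vector $\bz$ with
$z_j=\rho_\lambda'(\hat\beta_j)$ when $\hat\beta_j\ne0$, and $|z_j|\le\lambda$
otherwise. A feasible $\hb$ is stationary if
$\langle\nabla\mL(\hb)+\bz,\bb-\hb\rangle\ge0$ for some subgradient $\bz$ and all
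feasible $\bb$. We use only the case $\bb=\bb^*$:
\begin{equation}\label{eq:foc}
\langle\nabla\mL(\hb)+\bz,\ \hb-\bb^*\rangle\le0
\quad\text{for some subgradient }\bz.
\end{equation}
A local minimizer of the objective over any convex set containing $\bb^*$ also
satisfies \eqref{eq:foc}. Indeed, its one-sided derivative towards $\bb^*$ is
non-negative, which is \eqref{eq:foc} with
$z_j=\lambda\operatorname{sign}(\beta_j^*)$ wherever $\hat\beta_j=0$.

\section{Statistical Properties}

\subsection{Estimation Consistency}

The assumption on the loss is that of \citet{LG}. It covers the Huber, Tukey
biweight and Cauchy losses.

\begin{assumption}[Loss]\label{as:loss}
The function $\ell_\alpha$ is differentiable, and there are constants $k>1$ and
$k_1,k_2,d_1>0$ such that
\begin{enumerate}
\item[(i)] $|\ell_\alpha'(u)|\le k_1\alpha$ for all $u$;
\item[(ii)] $\ell_\alpha'$ is $k_2$-Lipschitz and $\ell_\alpha'(0)=0$;
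\item[(iii)] $|1-\ell_\alpha''(u)|\le d_1|u/\alpha|^k$ for almost all
$u\in[-\alpha,\alpha]$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Errors and covariates]\label{as:x}
There are constants $M_k,\sigma>0$ such that, for all $i$ and $j$,
\[
E\Big[\big\{v(\bx_i)^kE(|\epsilon_i|^k\mid\bx_i)\big\}^2\Big]\le M_k,
\qquad E\exp\big(2|w(\bx_i)x_{ij}|/\sigma\big)\le9.
\]
\end{assumption}

This is weaker than Assumption~3 of \citet{LG}. The first bound is their
condition (i). By their conditions (iii) and (iv), $Z=w(\bx_i)x_{ij}$ has
$EZ^2\le k_u$ and is sub-Gaussian with parameter $k_0^2$. Hence
$Ee^{t|Z|}\le2\exp(t\sqrt{k_u}+k_0^2t^2/2)\le2e$ at $t=1/(k_0+\sqrt{k_u})$, and we
may take $\sigma=2(k_0+\sqrt{k_u})$.

\begin{assumption}[Restricted strong convexity, RSC]\label{as:rsc}
There are $\gamma,\tau,r>0$ such that
\[
\langle\nabla\mL(\bb^*+\bD)-\nabla\mL(\bb^*),\bD\rangle
\ge\gamma\|\bD\|_2^2-\tau\delta\|\bD\|_1^2
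\qquad\text{whenever }\|\bD\|_2\le r.
\]
\end{assumption}

\citet{LG} assume this for every pair of points in the ball of radius $r$ around
$\bb^*$ and for all $\alpha\ge\alpha_0$. We need it only at $\bb^*$ and for the
$\alpha$ in use. It is a property of the sample, so the conclusions below hold at
those samples in the stated event that have it. A \emph{local PRAM estimator} is
a local minimizer or stationary point $\hb$ of \eqref{eq:pram} with
$\|\hb-\bb^*\|_2\le r$.

We name the constants as \citet{LG} do. Let $C_{21},C_{31},C_4>0$ be arbitrary,
and take
\[
b=\max\big\{k_1C_{31},\ k_2,\ (1+k_2+d_1)C_{21}^{1-k}\big\},\qquad
C_5\ge4b\sigma\big(4+3\sqrt{M_k}+C_4\big).
\]

\begin{theorem}\label{thm}
Let Assumptions \ref{as:pen}--\ref{as:rsc} hold with $\kappa:=4\gamma-3\mu>0$.
Suppose that
\begin{equation}\label{eq:range}
0<\zeta\le\min\Big\{\frac{k-1}{k},\frac12\Big\},\qquad
C_{21}\Big(\frac{n}{\log p}\Big)^{\frac{\zeta}{k-1}}\le\alpha\le
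C_{31}\Big(\frac{n}{\log p}\Big)^{1-\zeta},
\end{equation}
and that $\lambda\ge C_5\delta^\zeta$. With probability at least
$1-2\exp(-C_4\log p)$, both of the following hold.
\begin{enumerate}
\item[(a)] If $\lambda\ge8\tau R\delta$, then every local PRAM estimator
satisfies
\begin{equation}\label{eq:bounds}
\|\hb-\bb^*\|_2\le\frac{7\lambda\sqrt s}{4\gamma-3\mu},\qquad
\|\hb-\bb^*\|_1\le\frac{13\lambda s}{4\gamma-3\mu}.
\end{equation}
\item[(b)] If $7\lambda\sqrt s<\kappa r$, and either $\lambda\ge8\tau R\delta$ or
$52\tau s\delta<\kappa$, then \eqref{eq:pram} has a local minimizer that
satisfies \eqref{eq:bounds}. In particular, a local PRAM estimator exists.
\end{enumerate}
\end{theorem}

Choosing $\lambda$ of order $\delta^\zeta$ gives the result in its original form.

\begin{corollary}[Theorem 2 of Luo and Gao]\label{cor}
In the setting of Theorem~\ref{thm}, let
$C_5\delta^\zeta\le\lambda\le3C_5\delta^\zeta$ and
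$n>C_0r^{-1/\zeta}s^{1/(2\zeta)}\log p$, where
\[
C_0^\zeta\ge\max\Big\{\frac{21C_5}{\kappa},\ r,\
\frac{8\tau rR}{C_5\sqrt s}\Big\}.
\]
With probability at least $1-2\exp(-C_4\log p)$, a local PRAM estimator exists,
and every one satisfies
\[
\|\hb-\bb^*\|_2\le\frac{24C_5}{4\gamma-3\mu}\sqrt s
\Big(\frac{\log p}{n}\Big)^{\zeta},\qquad
\|\hb-\bb^*\|_1\le\frac{96C_5}{4\gamma-3\mu}\,s
\Big(\frac{\log p}{n}\Big)^{\zeta}.
\]
If the last entry of the maximum is replaced by $r\sqrt{52\tau/\kappa}$, then a
local minimizer with these bounds still exists, however large $R$ is.
\end{corollary}

\subsection{Conditions on the tuning parameter}

\begin{remark}\label{rem:printed}
The printed statement of \citet{LG} asks of $\lambda$ only that
$\lambda\ge C_5\delta^\zeta$. Their proof applies Theorem~1 of \citet{Loh}, which
also assumes $\lambda\ge8\tau R\delta$, and whose bounds are \eqref{eq:bounds}
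with $24$ and $96$ in place of $7$ and $13$. Theorem~\ref{thm} therefore contains
what that proof establishes. In Corollary~\ref{cor}, Loh's condition is absorbed
into $C_0$, which stays bounded when $R=O(\sqrt s)$. Neither their proof nor ours
bounds all stationary points with no restriction on $R$.

Some correction of the printed statement is unavoidable. Take independent random
signs as covariates, $\epsilon_i=0$, $w=v=1$, $\bb^*=(1,0,\dots,0)^T$, the Huber
loss and the Lasso penalty. At a stationary point, either $\hat\beta_1\le0$ or
$\lambda\le|\nabla_1\mL(\hb)|\le\|\hb-\bb^*\|_1$. In both cases
\[
\|\hb-\bb^*\|_1\ge\min\{\lambda,1\}.
\]
At $\lambda=1$ the error does not tend to zero, so $\lambda$ must be bounded
above or must enter the bound. Moreover, this loss is convex, so the uniform RSC
condition holds for every $\gamma$ with $\tau=\gamma/\delta$. The constant $C_5$
defined in their proof does not involve $\gamma$ or $\tau$, and their
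$C_0$ is $(24C_5/\kappa)^{1/\zeta}$. Letting $\gamma\to\infty$ would then force the
error to vanish. Hence a condition involving $\tau$ is also needed.
\end{remark}

\begin{remark}\label{rem:eta}
The fraction $3/4$ can be replaced by any $\eta\in(0,1]$. If
$\|\nabla\mL(\bb^*)\|_\infty+2\tau R\delta\le\eta\lambda/2$, then the proof of
Lemma~\ref{lem:det}, with $\eta$ and $1+\eta$ in place of $3/4$ and $7/4$ in
\eqref{eq:key2}, gives
\[
(\gamma-\eta\mu)\|\bD\|_2^2+\tfrac12\eta\lambda\|\bD\|_1
\le(1+\eta)\lambda\sqrt s\,\|\bD\|_2,\qquad\bD=\hb-\bb^*.
\]
Choosing $\eta\mu\le\gamma/2$ yields $\|\bD\|_2\le4\lambda\sqrt s/\gamma$. So no
relation between $\gamma$ and $\mu$ is needed once $\lambda$ is enlarged by a
constant factor. For comparison, \citet{LW} remark that their argument for
amenable penalties allows $\gamma>c\mu$ with any $c>1/2$.
\end{remark}

\section{Discussion}

The proof shows what each hypothesis is for. The upper limit on $\alpha$ keeps
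the rescaled score in $[-1,1]$, and the lower limit makes its bias of order
$\log p/n$. The range of $\zeta$ is exactly the requirement
$1<1/(1-\zeta)\le\min\{k,2\}$, which explains the phase transition at $k=2$.

Given RSC, the weighted covariates need only have sub-exponential coordinates.
The moment condition of \citet{LG} on $v(\bx)\bx$, their lower eigenvalue bound
and their extra lower limit $(2d/R_0)^{1/(k-1)}$ on $\alpha$ are not used. Their
separate results on verifying RSC, on the oracle property and on asymptotic
normality are outside the scope of this paper.

\section*{Appendix: Proofs}

Theorem~\ref{thm} follows from a probabilistic lemma and a deterministic one.

\begin{lemma}\label{lem:grad}
Under Assumptions \ref{as:loss} and \ref{as:x} and condition \eqref{eq:range}, we
have $\|\nabla\mL(\bb^*)\|_\infty\le C_5\delta^\zeta/4$ with probability at least
$1-2p^{-C_4}$.
\end{lemma}

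\begin{proof}
For every $u$,
\[
|\ell_\alpha'(u)-u|\le(1+k_2+d_1)\,\alpha^{1-k}|u|^k .
\]
For $|u|\le\alpha$ this follows by integrating Assumption~\ref{as:loss}(iii), and
for $|u|>\alpha$ it follows from $|\ell_\alpha'(u)|\le k_2|u|$. Put
$\theta=\delta^{1-\zeta}$ and $h(u)=\theta\ell_\alpha'(u)/b$. By \eqref{eq:range},
the three entries in the definition of $b$ give, in turn,
\[
|h(u)|\le1,\qquad|h(u)|\le\theta|u|,\qquad|h(u)-\theta u/b|\le\delta|u|^k .
\]
Let $m=1/(1-\zeta)$, so that $m\le\min\{k,2\}$ and $\theta^m=\delta$. For every
$q\ge2$,
\[
|h(u)|^q\le|h(u)|^m\le\delta|u|^m\le\delta(1+|u|^k).
\]
Bounding the exponential series term by term, we get for all real $u$ and $\xi$
\begin{equation}\label{eq:key1}
e^{h(u)\xi}\le1+\theta u\xi/b+\delta(1+|u|^k)\,e^{|\xi|}.
\end{equation}

Fix $j$ and a sign, and substitute $u_i=v(\bx_i)\epsilon_i$ and
$\xi_i=\pm w(\bx_i)x_{ij}/\sigma$. Conditioning on $\bx_i$ and applying the
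Cauchy--Schwarz inequality gives
\[
E\big[(1+|u_i|^k)e^{|\xi_i|}\big]\le A:=3\big(1+\sqrt{M_k}\big).
\]
In particular $u_i\xi_i$ is integrable, and its mean is zero because
$E(\epsilon_i\mid\bx_i)=0$. By independence,
$E\exp\{\sum_ih(u_i)\xi_i\}\le(1+A\delta)^n\le p^A$. Markov's inequality now shows
that
\[
\sum_{i=1}^nh(u_i)\xi_i=\mp\frac{\log p}{b\sigma\delta^\zeta}\,\nabla_j\mL(\bb^*)
\]
exceeds $(A+1+C_4)\log p$ with probability at most $p^{-1-C_4}$. Since
$b\sigma(A+1+C_4)\le C_5/4$, a union bound over $j$ and the two signs completes
the proof.
\end{proof}

\begin{lemma}\label{lem:det}
Let Assumptions \ref{as:pen} and \ref{as:rsc} hold with $\kappa>0$, and let
$\|\nabla\mL(\bb^*)\|_\infty\le\lambda/4$. Suppose that $\hb=\bb^*+\bD$ satisfies
\eqref{eq:foc}, with $\|\bD\|_2\le r$ and $\tau\delta\|\bD\|_1\le\lambda/4$. Then
\eqref{eq:bounds} holds.
\end{lemma}

\begin{proof}
For every $j$,
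\begin{equation}\label{eq:key2}
z_j\Delta_j\ge\tfrac34\big(\lambda|\Delta_j|-\mu\Delta_j^2\big)
-\tfrac74\lambda|\Delta_j|\,\mathbf 1\{j\in S\}.
\end{equation}
For $j\in S$ this holds because $|z_j|\le\lambda$. For $j\notin S$ we have
$\Delta_j=\hat\beta_j$, so by \eqref{eq:slope} the product $z_j\Delta_j$ is both
non-negative and at least $\lambda|\Delta_j|-\mu\Delta_j^2$.

Sum \eqref{eq:key2} over $j$, and then apply \eqref{eq:foc} and RSC:
\[
\tfrac34\lambda\|\bD\|_1-\tfrac34\mu\|\bD\|_2^2-\tfrac74\lambda\sqrt s\,\|\bD\|_2
\le\langle\bz,\bD\rangle
\le-\langle\nabla\mL(\hb),\bD\rangle
\le-\gamma\|\bD\|_2^2+\tfrac12\lambda\|\bD\|_1 .
\]
In the last step, $\nabla\mL(\bb^*)$ and the term $\tau\delta\|\bD\|_1^2$ each
contribute at most $\lambda\|\bD\|_1/4$. Rearranging,
\[
\kappa\|\bD\|_2^2+\lambda\|\bD\|_1\le7\lambda\sqrt s\,\|\bD\|_2 .
\]
Hence $\|\bD\|_2\le7\lambda\sqrt s/\kappa$, and
$\lambda\|\bD\|_1\le\max_t(7\lambda\sqrt s\,t-\kappa t^2)
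=49\lambda^2s/(4\kappa)\le13\lambda^2s/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Work on the event of Lemma~\ref{lem:grad}, where
$\|\nabla\mL(\bb^*)\|_\infty\le\lambda/4$.

(a) Every feasible $\bb$ has
$\tau\delta\|\bb-\bb^*\|_1\le2\tau R\delta\le\lambda/4$, so Lemma~\ref{lem:det}
applies.

(b) Let $\hb$ minimize the continuous objective over the compact convex set
\[
K=\big\{\bb:\ \|\bb\|_1\le R,\ \ \|\bb-\bb^*\|_2\le r,\ \
\tau\delta\|\bb-\bb^*\|_1\le\lambda/4\big\}.
\]
Since $\bb^*\in K$, the point $\hb$ satisfies \eqref{eq:foc}, and
Lemma~\ref{lem:det} gives \eqref{eq:bounds}. The second constraint is therefore
strict at $\hb$. The third is implied by the first if $\lambda\ge8\tau R\delta$,
and is strict at $\hb$ if $52\tau s\delta<\kappa$. So $K$ coincides near $\hb$
with the feasible set of \eqref{eq:pram}, and $\hb$ is a local minimizer of
\eqref{eq:pram}.
\end{proof}

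\begin{proof}[Proof of Corollary \ref{cor}]
The condition on $n$ reads $\sqrt s\,\delta^\zeta<r/C_0^\zeta$. The first entry of
the maximum gives $7\lambda\sqrt s<\kappa r$. The second gives $\delta<1$, and so
$\delta\le\delta^{2\zeta}$. The third then gives
$8\tau R\delta\le C_5\delta^\zeta\le\lambda$, while its replacement gives
$52\tau s\delta<\kappa$. Apply Theorem~\ref{thm}, and insert
$\lambda\le3C_5\delta^\zeta$ in \eqref{eq:bounds}.
\end{proof}

\end{document}
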